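\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{algo}{Algorithm}

\newcommand{\C}{\mathbb C}
\newcommand{\E}{\mathbb E}
\newcommand{\din}{d_{\mathrm{in}}}
\newcommand{\dout}{d_{\mathrm{out}}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The sharp query threshold for learning\\ quantum channels in diamond distance}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mele and Bittel showed that a quantum channel with input dimension $\din$, output dimension $\dout$ and Kraus rank at most $k$ can be learned to diamond distance $\eps$ from about $256\,\din\dout k/\eps^2$ uses. Later work proved that this order is optimal whenever $k\dout>\din$, but left the leading constant open. We show that the optimal number of uses is
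\[
(1+o(1))\;\din\Bigl(\sqrt{\din}+\sqrt{k\dout-\din}\Bigr)^2\Bigl(\frac1{\eps^2}-1\Bigr)
\]
when $k^2\ll\din(k\dout-\din)$. The formula holds if $\eps\to0$, however slowly, and it holds at every fixed $\eps\in(0,1)$ if $\din\ll k\dout$. It covers all non-unitary isometries of large output dimension, and channels on $\C^d$ of every Kraus rank $2\le k\ll d^2$. The threshold is sharp. Slightly above it, parallel queries succeed with probability tending to one. Slightly below it, every adaptive protocol succeeds with probability tending to zero, even with access to the environment. The algorithms simulate coherent and squeezed bosonic probes. The converse rests on a concentration bound derived from a correlation inequality for plurisubharmonic functions.
\end{abstract}

\section{Introduction}

Quantum process tomography asks for a classical description of an unknown channel $\Lambda$, obtained from as few black-box uses as possible. We measure the error of an estimate $\hat\Lambda$ by the diamond distance $d_\diamond(\hat\Lambda,\Lambda)=\frac12\|\hat\Lambda-\Lambda\|_\diamond$. The channel is promised to have Kraus rank at most $k$, and we abbreviate
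\[
a=\din,\qquad b=\dout,\qquad n=bk,\qquad m=n-a,\qquad D=an .
\]
Thus $\Lambda$ has a Stinespring isometry $V:\C^a\to\C^n$ whose range has codimension $m$. Let $N^\star(\eps,\delta)$ be the least number of queries with which some protocol, for every such $\Lambda$, returns a channel within diamond distance $\eps$ with probability at least $1-\delta$. The protocol may be adaptive, and its output may have any Kraus rank.

Mele and Bittel~\cite{MB} proved that $N^\star\le 256D/\eps^2+O(a\log(1/\delta)/\eps^2)$ for $\delta>4e^{-D}$, and that $\Omega(D)$ queries are needed. The order of $N^\star$ has since been settled. At constant confidence it is $D/\eps^2$ when $m\ge1$~\cite{CGO,CO} and $D/\eps$ when $m=0$~\cite{HKOT,CGO,HLY}. These upper and lower bounds differ by constant factors. They do not tell us whether adaptivity saves a fixed fraction of the queries, or how quickly the success probability rises with the budget. This leads to the following question.
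\begin{quote}
\emph{Is there a sharp threshold for learning a channel in diamond distance, and where is it?}
\end{quote}
We locate the threshold when the dimension $k^2$ of the environment's unitary group is small compared with $am$. Put
\begin{equation}\label{eq:N0}
\kappa=\sqrt a+\sqrt m,\qquad N_0=a\kappa^2\Bigl(\frac1{\eps^2}-1\Bigr).
\end{equation}

\begin{theorem}[Main theorem]\label{thm:main}
For all $\xi,\delta\in(0,1)$ there is $\eta_0>0$ with the following property. If $m\ge1$, $0<\eps\le1-\xi$,
\[
k^2\le\eta_0\,am\qquad\text{and}\qquad\min\{\eps,\,a/n\}\le\eta_0,
\]
then
\[
(1-\xi)N_0\ \le\ N^\star(\eps,\delta)\ \le\ (1+\xi)N_0 .
\]
The upper bound is achieved with parallel queries. The lower bound also holds for adaptive protocols that query a Stinespring isometry and keep the environment.
\end{theorem}

The constant $\eta_0$ does not depend on the dimensions, so the theorem includes small constant accuracy for every value of $a/n$. Since $N_0$ does not depend on $\delta$, the best success probability passes from near zero to near one within a window of width $o(N_0)$. In terms of the dilation rate $\tau=n/a$ of Ref.~\cite{CGO}, the constant that replaces $256$ is
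\[
\frac{\kappa^2}{n}=1+\frac{2\sqrt{\tau-1}}{\tau}\in(1,2].
\]
It is largest at $\tau=2$, and tends to $1$ both as $\tau\to1$ and as $\tau\to\infty$. Table~\ref{tab} compares the bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lccc@{}}
\toprule
 & Mele--Bittel~\cite{MB} & Optimal order & This work\\
\midrule
Upper bound & $256D/\eps^2+O(a/\eps^2)$ & $O(D/\eps^2)$~\cite{MB,CYZ} & $(1+o(1))N_0$\\
Lower bound at small fixed $\eps$ & $\Omega(D)$ & $\Omega(D/\eps^2)$~\cite{CGO,CO} & $(1-o(1))N_0$\\
\bottomrule
\end{tabular}
\caption{Query complexity at constant confidence for $m\ge1$. In the last column, $o(1)$ vanishes as $\eta_0\to0$ in Theorem~\ref{thm:main}.}
\label{tab}
\end{table}

The formula has a simple interpretation. Errors of $V$ inside its own range can be suppressed at negligible cost. The remaining error is an $m\times a$ Gaussian matrix with entries of variance about $a/N$. The diamond distance detects its largest singular value, which is about $\kappa\sqrt{a/N}$. Most of our work goes into proving that no protocol improves on this picture.

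\subsection{Related work}

The upper bound $O(D/\eps^2)$ was found independently by Mele and Bittel~\cite{MB} and by Chen, Yu and Zhang~\cite{CYZ}. Matching lower bounds were proved for $\tau\ge1+\Omega(1)$ in Ref.~\cite{CGO}, and for the remaining $\tau>1$ by Chen and Oufkir~\cite{CO}. Yoshida, Okigami, Posta and Grinko~\cite{YOPG} obtained an explicit isometry bound for all $\delta$ by controlling the norm of a Gaussian matrix. Schmidhuber and Harrow~\cite{SH} determined the optimal order in $\delta$ and gave efficient circuits. The lower bounds of Refs.~\cite{MB,CGO,CO} pass through packings, which lose constant factors.

The closest exact result we know is due to Yoshida, Miyazaki and Murao~\cite{YMM}. For isometries in fixed dimension, they found the optimal average infidelity $am/N+O(N^{-2})$. That loss averages over inputs, whereas the diamond distance maximizes over them. The different behaviour of errors inside and outside the range of $V$ is made explicit in Ref.~\cite{CO}, whose lower bound also treats the range as the unknown. We use both ideas.

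Our algorithms rely on random purification~\cite{TWZ,PSTW} and its extension to parallel channel queries~\cite{CYZ,GMZ,YNU}. Reducing phase noise by squeezing goes back to Caves~\cite{Caves}. Bosonic modes and Howe duality also underlie the circuits of Ref.~\cite{SH}. The polynomial form of query amplitudes was used for lower bounds in Refs.~\cite{MB,GMZ}. The main external input to our converse is the correlation inequality of Barthe and Cordero-Erausquin~\cite{BCE}.

\subsection{Learning scheme and upper bounds}

A symmetric state of $j$ input--reference pairs is a state of $j$ bosons, on which $j$ parallel uses of $V$ act as a passive interferometer. Lemma~\ref{lem:optics} shows that such an optical experiment can be run with queries to $\Lambda$ alone, at one query per boson. We may therefore describe the algorithms in optical terms. Amplitudes are arranged as matrices, and $\pol(Y)=Y(Y^\dagger Y)^{-1/2}$.

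\begin{algo}[Coherent probe]\label{alg:coh}
Send the coherent state with amplitude $\alpha I_a$ through $V$. Heterodyne all output modes to get $Y\in\C^{n\times a}$. Return the channel with Stinespring isometry $\pol(Y)$.
\end{algo}

This is a Poissonized form of the purified Choi-state protocol of Ref.~\cite{MB}, with a polar decomposition in place of the semidefinite program.

\begin{theorem}\label{thm:coh}
There is an absolute constant $C$ such that, for all $a\le bk$ and all $\eps,\delta\in(0,1)$, Algorithm~\ref{alg:coh} gives
\[
N^\star(\eps,\delta)\le\frac a{\eps^2}\Bigl(\sqrt n+C\sqrt a+C\sqrt{\log(2/\delta)}\Bigr)^2-D .
\]
\end{theorem}

This reaches $N_0$ when $a\ll n$. In the other cases we also remove the noise inside the range of $V$.

\begin{algo}[Squeezed probe]\label{alg:sq}
Send two probes through $V$ in parallel. The first is a weak coherent state. The second has amplitude $\alpha I_a$ and is squeezed in the anti-Hermitian directions.
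\begin{enumerate}
\item Process the first output as in Algorithm~\ref{alg:coh}, obtaining a rough isometry $V_0$. Complete it to a unitary $[V_0\ V_1]$.
\item On the second output, homodyne the anti-Hermitian part of the block along $V_0$, and heterodyne the block along $V_1$. Divide the outcomes by $\alpha$ to get $\hat A=\hat A^\dagger$ and $\hat B$.
\item Return the channel with Stinespring isometry $\pol\bigl(V_0(I+i\hat A)+V_1\hat B\bigr)$.
\end{enumerate}
\end{algo}

\begin{theorem}\label{thm:sq}
Fix $\xi>0$ and consider any sequence of parameters with $m\ge1$, $n\to\infty$ and $\eps\to0$. With at most $(1+\xi)a\kappa^2/\eps^2$ parallel queries, Algorithm~\ref{alg:sq} achieves error $\eps$ with probability tending to one, uniformly over channels of Kraus rank at most $k$.
\end{theorem}

Neither upper bound needs the condition $k^2\ll am$. Both are proved in Section~\ref{sec:upper}.

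\subsection{Applications: square channels, isometries, and learning curves}

\begin{itemize}
\item \textbf{Channels on $\C^d$.} For $2\le k\ll d^2$ and $\eps\to0$,
\[
N^\star\sim\bigl(1+\sqrt{k-1}\bigr)^2d^2/\eps^2 .
\]
For Kraus rank two this is $4d^2/\eps^2$, where the bound of Ref.~\cite{MB} is $512d^2/\eps^2$.
\item \textbf{Isometries.} For $k=1$, any $a<b$, $b\to\infty$ and $\eps\to0$, we get $N^\star\sim a(\sqrt a+\sqrt{b-a})^2/\eps^2$. With one spare output dimension the cost is asymptotically $a^2/\eps^2$. This fixes the constant in the abrupt transition found in Ref.~\cite{CO}.
\item \textbf{Learning curves.} Suppose $a/b\ll k\ll ab$ and $N/D$ has a finite positive limit. Then the smallest error achievable with $N$ queries is $\sqrt{D/(N+D)}+o(1)$. For example, diamond distance $1/2$ costs $(3+o(1))D$ queries.
\end{itemize}

\subsection{Lower bounds}

The converse holds for typical channels, and so also in the worst case.

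\begin{theorem}[Strong converse]\label{thm:lower}
Fix $\xi\in(0,1)$. Consider any sequence of parameters with $m\ge1$, $\eps\le1-\xi$, $k^2/(am)\to0$ and $\min\{\eps,a/n\}\to0$. Let $V$ be a Haar-random isometry. A protocol making at most $(1-\xi)N_0$ queries to $V$ outputs a channel within diamond distance $\eps$ of the channel of $V$ with probability tending to zero. This holds for adaptive protocols and for protocols without a definite causal order.
\end{theorem}

\begin{proof}[Outline]
Given the outcome of any protocol, the range of $V$ is distributed as the range of a matrix whose density is a Gaussian times $|f|^2$, for a polynomial $f$ (Lemma~\ref{lem:lift}). Such a density puts little mass on a phase-invariant convex set if an ordinary Gaussian stays far from a slight dilation of that set (Lemma~\ref{lem:key}). It remains to show that success forces the matrix into such a set. For small $\eps$, we construct the set from entangled inputs supported on the top singular directions of a Gaussian matrix. For fixed $\eps$, we use the principal angles between the true Choi state and the large eigenspace of its estimate. The full proof is in Section~\ref{sec:lower}.
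\end{proof}

\subsection{Discussion and open problems}

In the regime of Theorem~\ref{thm:main}, adaptive queries, access to the environment and indefinite causal order together save only a vanishing fraction of the queries.

We do not determine the constant in three regimes. The first is $k^2\gtrsim am$, which includes unrestricted Kraus rank. For arbitrary channels on $\C^d$ and $\eps$ bounded away from $1$, Theorem~\ref{thm:coh} still gives $N^\star\le(1+o(1))d^4(\eps^{-2}-1)$, but we have no matching converse. The second is fixed, large $\eps$ with $a$ comparable to $n$. The third is the boundary $m=0$, where the scaling is $1/\eps$.

\clearpage
\begin{center}{\Large\bf Supplemental Material}\end{center}

\section{Preliminaries and technical tools}

\subsection{Notation}

We write $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the operator, trace and Frobenius norms, and $s_1\ge s_2\ge\cdots$ for singular values. Distances to sets are Euclidean. For a square matrix, $\re X=(X+X^\dagger)/2$ and $\im X=(X-X^\dagger)/(2i)$. The standard Gaussian measure on $\C^p$ is $d\gamma=\pi^{-p}e^{-|z|^2}dz$. A matrix with this law is called \emph{Ginibre}. Polynomials are always holomorphic, and $C,c$ denote positive absolute constants. Note that $n\le\kappa^2\le2n$.

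To prove a limit along a sequence of parameters, it suffices to prove it along a further subsequence of any subsequence. We therefore assume throughout that $a/n$ and $\eps$ converge.

\subsection{Channels and their dilations}

For an isometry $V:\C^a\to\C^b\otimes\C^k$, let $\Lambda_V(\sigma)=\tr_{\C^k}(V\sigma V^\dagger)$. Every channel of Kraus rank at most $k$ has this form. The trace distance between unit vectors $x,x'$ equals $\min_{z\in\C}|x'-zx|$. Hence, for isometries $V,W$,
\begin{equation}\label{eq:diam}
d_\diamond(\Lambda_V,\Lambda_W)\le\|W-zV\|\qquad\text{for all }z\in\C .
\end{equation}
If $Y$ has full column rank and $V$ is any isometry of the same size, then
\begin{equation}\label{eq:pol}
\|\pol(Y)-Y\|=\max_i|s_i(Y)-1|\le\min\bigl\{\|Y^\dagger Y-I\|,\ \|Y-V\|\bigr\}.
\end{equation}

For $X\in\C^{bk\times r}$, define the reshaped matrix $M(X)\in\C^{br\times k}$ by $M(X)_{(l,i),e}=r^{-1/2}X_{(l,e),i}$. Then
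\begin{equation}\label{eq:reshape}
\tr M(X)^\dagger M(X')=r^{-1}\tr X^\dagger X' .
\end{equation}
Let $v\in\C^{a\times r}$ have orthonormal columns $v_i$, and put $\psi_v=r^{-1/2}\sum_iv_i\otimes|i\rangle$. On input $\psi_v$, the channel $\Lambda_V\otimes\mathrm{id}$ outputs $M(Vv)M(Vv)^\dagger$. In particular, the normalized Choi state is $M(V)M(V)^\dagger$.

\subsection{Concentration bounds for random matrices}

\begin{lemma}\label{lem:gin}
Let $\Gamma$ be a $p\times q$ Ginibre matrix.
\begin{enumerate}
\item[(a)] Let $t\ge0$ and $u=\sqrt q+t$. With probability at least $1-2e^{-t^2}$ we have $\|\Gamma^\dagger\Gamma-pI\|\le C(u\sqrt p+u^2)$, and all singular values lie within $Cu$ of $\sqrt p$.
\item[(b)] Suppose that $p+q\to\infty$ and $p/(p+q)$ converges. Then $\|\Gamma\|/(\sqrt p+\sqrt q)\to1$ in probability. For each $\eta>0$ there is $\beta\in(0,1]$ such that $s_r(\Gamma)\ge(1-\eta)(\sqrt p+\sqrt q)$ with probability tending to one, where $r=\lceil\beta\min\{p,q\}\rceil$.
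\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the complex case of \cite[Theorem~4.6.1]{Ver}: for a unit vector $x$, $|\Gamma x|^2$ is a sum of $p$ independent exponentials, and one applies Bernstein's inequality on a $1/4$-net. If $p/(p+q)$ tends to $0$ or $1$, part (b) follows from (a) applied to $\Gamma$ or $\Gamma^\dagger$. Otherwise it follows from the Marchenko--Pastur law and the convergence of the largest eigenvalue to its upper edge~\cite[Chapters 3 and 5]{BS}. That law has positive mass in every neighbourhood of the edge.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $h\in\{1,2\}$, and let $[X_1\cdots X_h]$ be a Haar-random isometry with blocks $X_i\in\C^{n\times r}$. Put $T=[M(X_1)\cdots M(X_h)]$. If $k/(br)\to0$, then $\|kT^\dagger T-I\|\to0$ in probability.
\end{lemma}

\begin{proof}
Invariance under $I_b\otimes U(k)$ and~\eqref{eq:reshape} give $\E M(X_i)^\dagger M(X_i)=I/k$. The off-diagonal block has mean zero, by the symmetry $X_2\mapsto-X_2$. Fix a unit vector $z\in\C^{hk}$ and put $\varphi=\sqrt k\,|Tz|$. Then $\E\varphi^2=1$, and $\varphi$ is $\sqrt{k/r}$-Lipschitz in the Frobenius norm of the isometry. Concentration on $U(n)$~\cite[Theorem~5.17]{Mec} gives
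\[
\Pr[|\varphi-\E\varphi|>t]\le2e^{-cnt^2r/k}=2e^{-cbrt^2}.
\]
In particular $\E\varphi\to1$. The sphere of $\C^{hk}$ has a $1/4$-net of size at most $9^{4k}$, and $\|kT^\dagger T-I\|$ is at most twice the maximum of $|\varphi^2-1|$ over the net. A union bound finishes the proof.
\end{proof}

\subsection{Polynomial densities on circled convex sets}

A set or function on $\C^p$ is \emph{circled} if it is invariant under $z\mapsto e^{i\theta}z$. An upper semicontinuous function is \emph{plurisubharmonic} (psh) if it is subharmonic on every complex line. Convex functions are psh, and so is $\log|f|^2$ for a polynomial $f$. Sums and exponentials of psh functions are psh.

\begin{theorem}[{Barthe and Cordero-Erausquin~\cite[Theorem~1]{BCE}}]\label{thm:bce}
Let $F,g:\C^p\to\mathbb R$ be continuous psh functions bounded in modulus by $e^{O(1+|z|)}$. If $g$ is circled, then $\int Fg\,d\gamma\ge\int F\,d\gamma\int g\,d\gamma$.
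\end{theorem}

We turn this inequality for means into a bound on probabilities by exponential tilting, as in Herbst's argument.

\begin{lemma}\label{lem:key}
Let $\nu$ be a probability measure on $\C^p$ with $d\nu\propto|f|^2e^{h}d\gamma$, where $f$ is a polynomial and $h:\C^p\to\mathbb R$ is convex. Let $K$ be a nonempty closed circled convex set, and let $\Gamma\sim\gamma$. For every $t>0$,
\[
\nu(K)\le(1+t)^{-\E\dist(\Gamma,\sqrt{1+t}\,K)^2}.
\]
\end{lemma}

\begin{proof}
We first claim that every measure $\nu$ of this form satisfies
\begin{equation}\label{eq:mean}
\int g\,d\nu\ge\E g(\Gamma)
\end{equation}
for all nonnegative circled convex $g$ of at most quadratic growth. Write $h$ as the increasing limit of functions $h_j$, each a maximum of finitely many affine functions. Then $|f|^2e^{h_j}$ is psh and grows at most exponentially. Theorem~\ref{thm:bce} and monotone convergence give~\eqref{eq:mean}.

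Now let $g(z)=\dist(z,K)^2$, which is circled and convex. The function
\[
|z|^2-g(z)=\sup_{x\in K}\bigl(2\re\langle x,z\rangle-|x|^2\bigr)
\]
is convex as well. For $0<s\le t$, let $\nu_s$ be the probability measure proportional to $e^{-sg}\nu$. Its Lebesgue density is proportional to
\[
|f(z)|^2\,e^{h(z)+s(|z|^2-g(z))}\,e^{-(1+s)|z|^2}.
\]
After multiplying $z$ by $\sqrt{1+s}$, this is again a measure of the form in the statement. So~\eqref{eq:mean} gives
\[
\int g\,d\nu_s\ge\E\,g\Bigl(\frac\Gamma{\sqrt{1+s}}\Bigr)
=\frac{\E\dist(\Gamma,\sqrt{1+s}\,K)^2}{1+s}
\ge\frac{\E\dist(\Gamma,\sqrt{1+t}\,K)^2}{1+s}.
\]
The last step uses that $K$ is convex and contains $0$. The left side equals $-\frac d{ds}\log\int e^{-sg}d\nu$. Integrate over $s\in(0,t]$ and use $\nu(K)\le\int e^{-tg}d\nu$.
\end{proof}

\section{Algorithms attaining the threshold}\label{sec:upper}

\subsection{Simulating bosonic probes with channel queries}

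Let $\mathcal F(\mathcal H)=\bigoplus_j\Sym^j\mathcal H$ be the bosonic Fock space. An isometry $V$ induces the isometry $\mathcal F(V)=\bigoplus_j(V\otimes I)^{\otimes j}$ from $\mathcal F(\C^a\otimes\C^\ell)$ to $\mathcal F(\C^n\otimes\C^\ell)$. The next lemma is a form of the random dilation principle~\cite{CYZ,GMZ,YNU}. We include the short proof.

\begin{lemma}\label{lem:optics}
Let $\Psi\in\mathcal F(\C^a\otimes\C^\ell)$ be a unit vector whose boson number exceeds $N$ with probability at most $\delta_1$. Suppose that, for every $V$, a fixed measurement on $\mathcal F(V)\Psi$ returns a channel within $\eps$ of $\Lambda_V$ with probability at least $1-\delta_2$. Then a parallel protocol gives $N^\star(\eps,\delta_1+\delta_2)\le N$.
\end{lemma}

\begin{proof}
Write $\Psi=\bigoplus_j\Psi_j$ and $\Lambda=\Lambda_V$. Draw $j$ with probability $|\Psi_j|^2$, prepare $\Psi_j/|\Psi_j|$, and apply $\Lambda$ to each of its $j$ input registers. Put $\mathcal X=\C^b\otimes\C^\ell$ and $\mathcal E=\C^k$. We now hold the marginal on $\mathcal X^{\otimes j}$ of
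\[
\Theta=(V\otimes I)^{\otimes j}\Psi_j/|\Psi_j|\in\Sym^j(\mathcal X\otimes\mathcal E).
\]
Schur--Weyl duality~\cite{GW} gives $\mathcal X^{\otimes j}=\bigoplus_\lambda Q_\lambda(\mathcal X)\otimes P_\lambda$, and likewise for $\mathcal E$. It follows that $\Theta=\sum_\lambda\Theta_\lambda\otimes\omega_\lambda$, where $\Theta_\lambda\in Q_\lambda(\mathcal X)\otimes Q_\lambda(\mathcal E)$ and $\omega_\lambda$ is the permutation-invariant maximally entangled vector of $P_\lambda\otimes P_\lambda$. Let $\sigma_\lambda$ be the marginal of $\Theta_\lambda$ on $Q_\lambda(\mathcal X)$. The state we hold, and the twirl of $\Theta$ over Haar-random unitaries on $\mathcal E$, are respectively
\[
\bigoplus_\lambda\sigma_\lambda\otimes\frac I{\dim P_\lambda}
\qquad\text{and}\qquad
\bigoplus_\lambda\sigma_\lambda\otimes\frac I{\dim Q_\lambda(\mathcal E)}\otimes|\omega_\lambda\rangle\langle\omega_\lambda| .
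\]
We convert the first into the second by measuring $\lambda$, discarding $P_\lambda$, and preparing the two new factors.

Twirling over $U(k)$ includes a uniform global phase, which removes all coherences between different boson numbers. The average over $j$ of our state is therefore the average of the states $\mathcal F((I\otimes U)V)\Psi$ over Haar-random $U\in U(k)$. Each $(I\otimes U)V$ is a dilation of $\Lambda$, so the measurement succeeds with probability at least $1-\delta_2$. Giving up when $j>N$ costs at most $\delta_1$.
\end{proof}

We use the standard phase-space rules for Gaussian states~\cite{Weed}. Identify amplitudes with matrices, and represent a Gaussian state by a random matrix whose density is its Wigner function. Below, $\Gamma,\Gamma',\Gamma''$ are independent Ginibre matrices of the appropriate sizes.
\begin{itemize}
\item The coherent state with amplitude $Z_0$ is represented by $Z_0+\Gamma/\sqrt2$. Its boson number is Poisson with mean $\|Z_0\|_2^2$.
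\item The map $\mathcal F(V)$ adds vacuum modes and applies an interferometer. It sends $Z$ to $VZ+(I-VV^\dagger)\Gamma'/\sqrt2$.
\item Homodyne detection returns a chosen set of commuting quadratures. Heterodyne detection returns the amplitudes of the measured modes plus $\Gamma''/\sqrt2$.
\item Consider one mode with real mean $x$ and independent real and imaginary parts of variances $v_1,v_2$. Its boson number has mean $x^2+v_1+v_2-\frac12$ and variance $4x^2v_1+2v_1^2+2v_2^2-\frac14$.
\end{itemize}
In particular, the outcome of Algorithm~\ref{alg:coh} is distributed as $\alpha V+\Gamma$, with $\Gamma$ an $n\times a$ Ginibre matrix.

\subsection{Diamond-distance guarantees for the coherent probe}

\begin{proof}[Proof of Theorem~\ref{thm:coh}]
Put $t=\sqrt{\log(5/\delta)}$ and $u=\sqrt a+t$. The matrix $V^\dagger\Gamma$ is $a\times a$ Ginibre. By Lemma~\ref{lem:gin}(a), there is an absolute constant $C_0\ge1$ such that, with probability at least $1-4\delta/5$,
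\[
\|\Gamma^\dagger\Gamma-nI\|\le C_0(u\sqrt n+u^2),\qquad\|\Gamma\|\le\sqrt n+C_0u,\qquad\|V^\dagger\Gamma\|\le C_0u .
\]
Choose $\omega=(\sqrt n+5C_0u)/\eps$ and $\alpha=\sqrt{\omega^2-n}$. Each of $\alpha,\sqrt n,u$ is at most $\omega$. So $Y=\alpha V+\Gamma$ satisfies
\[
\|Y^\dagger Y-\omega^2I\|\le2\alpha\|V^\dagger\Gamma\|+\|\Gamma^\dagger\Gamma-nI\|\le4C_0u\omega .
\]
Apply~\eqref{eq:diam} with $z=\alpha/\omega$, and apply~\eqref{eq:pol} to $Y/\omega$. This gives
\[
d_\diamond(\Lambda_{\pol(Y)},\Lambda_V)\le\|\pol(Y)-Y/\omega\|+\|\Gamma\|/\omega\le(\sqrt n+5C_0u)/\omega=\eps .
\]
The boson number is Poisson with mean $a\alpha^2$. By the Chernoff bound, it exceeds $(\alpha\sqrt a+t)^2$ with probability at most $e^{-t^2}=\delta/5$. Finally,
\[
(\alpha\sqrt a+t)^2\le a(\alpha+t)^2\le a(\omega+t)^2-D\le\frac a{\eps^2}\bigl(\sqrt n+6C_0u\bigr)^2-D .
\]
Lemma~\ref{lem:optics} completes the proof.
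\end{proof}

\subsection{Diamond-distance guarantees for the squeezed probe}

\begin{proof}[Proof of Theorem~\ref{thm:sq}]
Fix $\eta>0$ with $(1+\eta)^2<1+\xi$, and set $\alpha=(1+\eta)\kappa/\eps$ and $\alpha_0=\sqrt n\,\eps^{-3/4}$. We use Lemma~\ref{lem:optics} with $\ell=2a$, so that the input modes form two $a\times a$ blocks. The first block carries the coherent state with amplitude $\alpha_0I$. The second carries the state represented by
\[
Z=\alpha I+\eps^{-1/4}H_1+i\eps^{1/4}H_2,\qquad H_1=\re\Gamma/\sqrt2,\quad H_2=\im\Gamma/\sqrt2 .
\]
Take as modes an orthonormal basis of Hermitian matrices that contains $I/\sqrt a$. In this basis, $Z$ describes a product of $a^2$ pure squeezed states with quadrature variances $\eps^{-1/2}/4$ and $\eps^{1/2}/4$. One of them is displaced by $\alpha\sqrt a$.

\emph{Number of queries.} The boson number of the second block has mean $a\alpha^2+O(a^2\eps^{-1/2})$ and variance $O(a\alpha^2\eps^{-1/2}+a^2\eps^{-1})$. That of the first block has mean $an\eps^{-3/2}$. Since $\alpha^2\ge n/\eps^2\ge a/\eps^2$, the total divided by $a\alpha^2$ tends to one in probability. So it is at most $(1+\xi)a\kappa^2/\eps^2$ with probability tending to one.

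\emph{Error.} All bounds below hold with probability tending to one, uniformly in $V$. By Lemma~\ref{lem:gin}(a), every Ginibre matrix that appears has norm $O(\sqrt n)$. By~\eqref{eq:pol}, the rough estimate satisfies
\[
\rho:=\|V-V_0\|=O(\sqrt n/\alpha_0)=O(\eps^{3/4}).
\]
Condition on $V_0$ and $V_1$. The matrices $V_1^\dagger V$, $V_0^\dagger V-I$ and $V_0^\dagger(I-VV^\dagger)$ all have norm at most $\rho$. The second output is represented by $X=VZ+(I-VV^\dagger)\Gamma'/\sqrt2$. The coordinates of $\im(V_0^\dagger X)$ consist of one quadrature from each of $a^2$ modes, so they can be measured jointly. The outcomes are
\[
\alpha\hat A=\im(V_0^\dagger X),\qquad\alpha\hat B=V_1^\dagger X+\Gamma''/\sqrt2 .
\]
Substituting for $X$ gives
\begin{align*}
\alpha(\hat A-\im V_0^\dagger V)&=\eps^{1/4}H_2+\im\bigl[(V_0^\dagger V-I)(Z-\alpha I)+V_0^\dagger(I-VV^\dagger)\Gamma'/\sqrt2\bigr],\\
\alpha(\hat B-V_1^\dagger V)&=(V_1^\dagger\Gamma'+\Gamma'')/\sqrt2+V_1^\dagger V\bigl(Z-\alpha I-V^\dagger\Gamma'/\sqrt2\bigr).
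\end{align*}
We have $\|Z-\alpha I\|=O(\eps^{-1/4}\sqrt n)$, so the first line has norm $O(\eps^{1/4}\sqrt n)=o(\kappa)$. The second line is an $m\times a$ Ginibre matrix plus a term of norm $O(\eps^{1/2}\sqrt n)$. By Lemma~\ref{lem:gin}(b), its norm is $(1+o(1))\kappa$.

Let $\tilde V=V_0(I+i\hat A)+V_1\hat B$. The identity $I-\re V_0^\dagger V=\frac12(V-V_0)^\dagger(V-V_0)$ now gives
\[
\|\tilde V-V\|\le\frac{\rho^2}2+(1+o(1))\frac\kappa\alpha=\frac{1+o(1)}{1+\eta}\,\eps .
\]
Both $\hat A$ and $\hat B$ have norm $O(\eps^{3/4})$. Hence $\tilde V^\dagger\tilde V-I=\hat A^2+\hat B^\dagger\hat B$ has norm $O(\eps^{3/2})$. By~\eqref{eq:pol}, $\|\pol(\tilde V)-V\|\le\eps$ far enough along the sequence, and~\eqref{eq:diam} finishes the proof.
\end{proof}

\section{Lower bounds for channel tomography}\label{sec:lower}

In this section $V$ is Haar-random, $m\ge1$ and $k^2/(am)\to0$. Since $am\le bk\min\{a,m\}$ and $am\le D$, we have
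\begin{equation}\label{eq:regime}
\frac k{b\min\{a,m\}}\to0,\qquad\frac{k^2}D\to0,\qquad n\to\infty .
\end{equation}

\subsection{From protocols to polynomial densities}

Any protocol with $N$ queries to $V$, with or without a definite causal order, is described by a tester~\cite{BMQ}. That is, its outcome has law $\langle\mathrm{vec}(V)^{\otimes N}|T(dy)|\mathrm{vec}(V)^{\otimes N}\rangle$ for a finite positive-operator-valued measure $T$ that does not depend on $V$. Protocols with fewer queries are padded to $N$. Diagonalize the density of $T$ with respect to $\tr T$, and append the eigenvector index to $y$. This does not change the joint law of $V$ and the estimate $\hat\Lambda$. The outcome now has law $|f_y(V)|^2\mu(dy)$, for a fixed measure $\mu$ and homogeneous polynomials $f_y$ of degree $N$. Hence the posterior density of $V$ with respect to Haar measure is proportional to $|f_y(V)|^2$.

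\begin{lemma}[Gaussian lift]\label{lem:lift}
Let $f\ne0$ be a homogeneous polynomial of degree $j\le N'$ on $\C^{n\times a}$. Let the isometry $V$ have density proportional to $|f|^2$ with respect to Haar measure. There is a polynomial $\tilde f$ such that a matrix $G\in\C^{n\times a}$ with law proportional to $|\tilde f|^2d\gamma$ has these properties:
\begin{enumerate}
\item[(i)] $\ran G$ and $\ran V$ have the same law;
\item[(ii)] $\Pr[\|G\|_2^2>(1+\eta)(N'+D)]\le1/(\eta^2D)$ for every $\eta>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
A Ginibre matrix has the law of $WA$, where $W$ is a Haar isometry and $A=U(\Gamma^\dagger\Gamma)^{1/2}$. Here $U$ is Haar on $U(a)$, $\Gamma$ is $n\times a$ Ginibre, and $W,U,\Gamma$ are independent. The law of $A$ is invariant under left and right multiplication by unitaries.

By Howe duality~\cite{GW}, the homogeneous polynomials of degree $j$ on $\C^{a\times a}$ form a direct sum $\bigoplus_\lambda\mathcal P_\lambda$ of inequivalent irreducible representations of $U(a)\times U(a)$. The summand $\mathcal P_\lambda$ is the $\lambda$-isotypic component for right multiplication. The quadratic forms $p\mapsto\E|p(A)|^2$ and $p\mapsto\E|p(U)|^2$ are invariant and positive definite. By Schur's lemma, the summands are orthogonal for both forms, and on $\mathcal P_\lambda$ the first is $c_\lambda$ times the second for some $c_\lambda>0$.

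Decompose $f=\sum_\lambda f_\lambda$ into isotypic components for right multiplication by $U(a)$, and put $\tilde f=\sum_\lambda c_\lambda^{-1/2}f_\lambda$. For fixed $W$, the polynomial $A\mapsto f_\lambda(WA)$ lies in $\mathcal P_\lambda$. Therefore $\E_A|\tilde f(WA)|^2=\E_U|f(WU)|^2$. Multiply by any bounded function of $\ran W$ and average over $W$. This proves (i).

As $\tilde f$ is homogeneous of degree $j$, the variable $\|G\|_2^2$ has the Gamma law with mean and variance $j+D$. Chebyshev's inequality gives (ii).
\end{proof}

\subsection{Small error: tests at the spectral edge}

\begin{proposition}\label{prop:small}
Fix $\xi\in(0,1)$. If $\eps\to0$ and $N\le(1-\xi)a\kappa^2/\eps^2$, then $\Pr[d_\diamond(\hat\Lambda,\Lambda_V)\le\eps]\to0$.
\end{proposition}

\begin{proof}
Fix $\eta\in(0,10^{-3})$ sufficiently small in terms of $\xi$. All inequalities are asserted far enough along the sequence.

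\emph{Step 1: a rough estimate as side information.}
Put $\alpha_0^2=\eta n/\eps^2$. Given $V$, and independently of $y$, draw an integer $j\ge0$ and a matrix $Y\in\C^{n\times a}$ with joint density
\[
\pi^{-D}e^{-\|Y\|_2^2-a\alpha_0^2}\,\frac{\alpha_0^{2j}\,|\tr Y^\dagger V|^{2j}}{(j!)^2}.
\]
Integrating over $Y$ shows that $j$ is Poisson with mean $a\alpha_0^2$. Summing over $j$ shows that $Y$ is distributed as $\alpha_0e^{i\phi}V+\Gamma$, with $\phi$ uniform and $\Gamma$ Ginibre. Let $V_0=\pol(Y)$. By~\eqref{eq:pol} and Lemma~\ref{lem:gin}(b), with probability tending to one,
\begin{equation}\label{eq:side}
j\le2\eta a\kappa^2/\eps^2,\qquad\min_\phi\|e^{i\phi}V-V_0\|\le\rho:=6\eps/\sqrt\eta .
\end{equation}
Complete $V_0$ uniformly at random to a unitary $[V_0\ V_1]$. This unitary is Haar distributed, because the law of $Y$ is invariant under $U(n)$.

Call $(y,j,Y,V_1)$ the \emph{data}. The posterior density of $V$ given the data is proportional to $|f_y(V)(\tr Y^\dagger V)^j|^2$. When $j$ obeys~\eqref{eq:side}, Lemma~\ref{lem:lift} applies with $N'=(1-\xi+2\eta)a\kappa^2/\eps^2$. Put $R^2=(1+\eta)(N'+D)$. Since $D\le a\kappa^2$, $\eps\to0$ and $\eta$ is small,
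\begin{equation}\label{eq:R}
\eps R\le(1-\xi/3)\,\kappa\sqrt a .
\end{equation}

\emph{Step 2: a family of tests.}
Let $r=\lceil\beta\min\{a,m\}\rceil$ be given by Lemma~\ref{lem:gin}(b) for this $\eta$. For $\Xi\in\C^{m\times a}$, let $u\in\C^{m\times r}$ and $v\in\C^{a\times r}$ contain its top $r$ left and right singular vectors, chosen measurably. Define
\[
\Phi_\Xi=uv^\dagger/r,\qquad M_0=M(V_0v),\qquad M_1=M(V_1u).
\]
Then $\|\Phi_\Xi\|_1=1$, $\|\Phi_\Xi\|_2^2=1/r$ and $\|M_0\|_2=\|M_1\|_2=1$. Let $\mathcal G$ be the set of $\Xi$ for which
\begin{equation}\label{eq:good}
\bigl\|k[M_0\ M_1]^\dagger[M_0\ M_1]-I\bigr\|\le\eta^2 .
\end{equation}
For each fixed $\Xi$, the isometry $[V_0v\ \,V_1u]$ is Haar-random, and $k/(br)\to0$ by~\eqref{eq:regime}. Lemma~\ref{lem:flat} and Fubini's theorem give $\E\gamma(\mathcal G^c)\to0$. So $\gamma(\mathcal G^c)\le\eta^2$ with probability tending to one. From now on, fix data for which this holds and $j$ obeys~\eqref{eq:side}.

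\emph{Step 3: success constrains the range of $V$.}
For $\Xi\in\mathcal G$ put $O=kM_0M_1^\dagger$. For every $\theta$,
\[
e^{i\theta}O+e^{-i\theta}O^\dagger=k\,[M_0\ M_1]\begin{pmatrix}0&e^{i\theta}I\\e^{-i\theta}I&0\end{pmatrix}[M_0\ M_1]^\dagger
\]
has norm at most $1+\eta^2$. Optimizing over $\theta$ shows that, for all states $\sigma,\sigma'$,
\begin{equation}\label{eq:witness}
|\tr O(\sigma-\sigma')|\le(1+\eta^2)\,\tfrac12\|\sigma-\sigma'\|_1 .
\end{equation}
Let $\hat\sigma$ be the output of $\hat\Lambda\otimes\mathrm{id}$ on $\psi_v$, and put $c_\Xi=\tr O(\hat\sigma-M_0M_0^\dagger)$. This number depends only on $\Xi$ and the data, and $|c_\Xi|\le2$.

Suppose an isometry $W$ satisfies $\|W-V_0\|\le\rho$ and $d_\diamond(\hat\Lambda,\Lambda_W)\le\eps$. Write $M(Wv)=M_0+\Delta$, so that $\|\Delta\|_2\le\rho$. The output $\sigma_W=M(Wv)M(Wv)^\dagger$ satisfies
\[
\tr O(\sigma_W-M_0M_0^\dagger)=\tr\bigl(M_1^\dagger\Delta\cdot kM_0^\dagger M_0\bigr)+\tr\bigl(M_0\cdot kM_1^\dagger M_0\cdot\Delta^\dagger\bigr)+\tr O\Delta\Delta^\dagger .
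\]
By~\eqref{eq:good}, the first term is within $\eta^2\rho$ of $\tr M_1^\dagger\Delta$. The second has modulus at most $\eta^2\rho$, and the third at most $2\rho^2$. By~\eqref{eq:reshape}, $\tr M_1^\dagger\Delta=\tr\Phi_\Xi^\dagger V_1^\dagger W$.

For a matrix $G$ with $V_0^\dagger G$ invertible, define
\[
Z(G)=(V_1^\dagger G)(V_0^\dagger G)^{-1}.
\]
This depends only on $\ran G$. We have $\|Z(W)-V_1^\dagger W\|\le\rho^2/(1-\rho)\le2\rho^2$. Combining these estimates with~\eqref{eq:witness} for $\sigma_W$ and $\hat\sigma$, we obtain
\begin{equation}\label{eq:constraint}
\bigl|\tr\Phi_\Xi^\dagger Z(W)-c_\Xi\bigr|\le(1+\eta^2)\eps+2\eta^2\rho+4\rho^2\le(1+\eta)\eps\qquad\text{for all }\Xi\in\mathcal G .
\end{equation}
Let $\mathcal R$ be the set of ranges on which $Z$ is defined and the left side of~\eqref{eq:constraint} is at most $(1+\eta)\eps$ for all $\Xi\in\mathcal G$. Taking $W=e^{i\phi}V$, we see that success together with~\eqref{eq:side} implies $\ran V\in\mathcal R$. Let $G$ be the Gaussian lift of the posterior. By Lemma~\ref{lem:lift}, it remains to show that, uniformly in the fixed data,
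\begin{equation}\label{eq:goal}
\Pr\bigl[\ran G\in\mathcal R,\ \|G\|_2\le R\bigr]\to0 .
\end{equation}

\emph{Step 4: making the constraints homogeneous.}
Write $V_0^\dagger G=wA$, where $w\in\C$ has modulus $\|V_0^\dagger G\|_2$ and an independent uniform phase. Then $\|A\|_2=1$, and $A$ is almost surely invertible. In these coordinates, Lebesgue measure becomes a constant times $|w|^{2a^2-2}\,d^2w$ times the uniform measure of $A$ on the unit sphere. Condition on $A$, and put
\[
S=AA^\dagger+\frac\eta aI,\qquad X=V_1^\dagger G\,A^{-1}S^{1/2}.
\]
Then $\tr S=1+\eta$, $\|S^{-1}\|\le a/\eta$ and $wZ(G)=XS^{-1/2}$. The conditional density of $(w,X)$ is proportional to
\[
\bigl|w^{a^2-1}\tilde f(wV_0A+V_1XS^{-1/2}A)\bigr|^2\;e^{(\eta/a)\|XS^{-1/2}\|_2^2}\;e^{-|w|^2-\|X\|_2^2}.
\]
This has the form required in Lemma~\ref{lem:key}. Define complex-linear functionals and a closed circled convex set by
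\[
L_\Xi(w,X)=\tr\Phi_\Xi^\dagger XS^{-1/2}-wc_\Xi,\qquad K=\bigl\{|L_\Xi|\le(1+\eta)\eps R\ \text{ for all }\Xi\in\mathcal G\bigr\}.
\]
Since $|w|\le\|G\|_2$, the event in~\eqref{eq:goal} implies $(w,X)\in K$. The squared Euclidean norm of each functional is at most
\begin{equation}\label{eq:Lnorm}
\frac a{\eta r}+4\le\frac{4a}{\eta r}.
\end{equation}

\emph{Step 5: a standard Gaussian is far from $K$.}
Now let $(w,\Xi)$ be standard Gaussian, and test it with the functional indexed by the same $\Xi$. Put $q=r^{-1}\tr v^\dagger S^{-1/2}v$. Then
\[
\tr\Phi_\Xi^\dagger\Xi S^{-1/2}=\frac1r\sum_{i\le r}s_i(\Xi)\,v_i^\dagger S^{-1/2}v_i\ge s_r(\Xi)\,q .
\]
Unitary invariance gives $\E vv^\dagger=(r/a)I$. By Jensen's inequality,
\[
\E q=a^{-1}\tr S^{-1/2}\ge q_0:=\sqrt{a/(1+\eta)} .
\]
Also $0\le q\le\sqrt{a/\eta}$, so $\Pr[q\ge(1-\eta)q_0]\ge\eta q_0\sqrt{\eta/a}\ge\eta^{3/2}/2$. The event $\Xi\in\mathcal G$ fails with probability at most $\eta^2$. The events $s_r(\Xi)\ge(1-\eta)\kappa$ and $2|w|\le\eta\kappa$ fail with probability $o(1)$. Hence all four hold with probability at least $\eta^2$, and in that case
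\[
|L_\Xi(w,\Xi)|\ge(1-4\eta)\,\kappa\sqrt a .
\]
On $\sqrt{1+\eta}\,K$, the same functional has modulus at most $(1+\eta)^{3/2}(1-\xi/3)\kappa\sqrt a$, by~\eqref{eq:R}. For small $\eta$, the gap between these two values is at least $\xi\kappa\sqrt a/4$. With~\eqref{eq:Lnorm} this yields
\[
\E\dist\bigl((w,\Xi),\sqrt{1+\eta}\,K\bigr)^2\ge\eta^3\xi^2\kappa^2r/64 .
\]
The bound does not depend on $A$ or on the data. By Lemma~\ref{lem:key}, the probability in~\eqref{eq:goal} is at most $(1+\eta)^{-\eta^3\xi^2\kappa^2r/64}$. This tends to zero because $\kappa^2\ge n\to\infty$.
\end{proof}

\subsection{Fixed error: principal angles of the Choi state}

\begin{proposition}\label{prop:fixed}
Fix $\xi\in(0,1)$. If $\eps$ has a limit in $(0,1)$, $a/n\to0$ and $N\le(1-\xi)N_0$, then $\Pr[d_\diamond(\hat\Lambda,\Lambda_V)\le\eps]\to0$.
\end{proposition}

\begin{proof}
Here $a\kappa^2=(1+o(1))D$, so $\eps^2(N+D)/D\le1-\xi(1-\eps^2)+o(1)$. Thus there is a constant $\chi>0$ such that eventually
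\begin{equation}\label{eq:chi}
\eps\sqrt{N+D}\le(1-\chi)\sqrt D .
\end{equation}
Fix $\eta>0$ sufficiently small in terms of $\chi$ and $\lim\eps$, and put $k'=\lceil\eta k\rceil$. Call $V$ \emph{flat} if $M=M(V)$ satisfies $\|kM^\dagger M-I\|\le\eta/2$. By Lemma~\ref{lem:flat} and~\eqref{eq:regime}, $V$ is flat with probability tending to one.

Fix an outcome $y$, and let $\hat J$ be the normalized Choi state of $\hat\Lambda$. Let $\Pi$ project onto its eigenvalues larger than $\eta/k$, so that $\Pi$ has rank at most $k/\eta$. In Steps 1 and 2, $V$ is flat and $d_\diamond(\hat\Lambda,\Lambda_V)\le\eps$. In particular $\frac12\|MM^\dagger-\hat J\|_1\le\eps$.

\emph{Step 1: many principal angles are small.}
Let $Q=\pol(M)$. Then $\|\sqrt kM-Q\|\le\eta/2$ and $MM^\dagger\ge(1-\eta/2)QQ^\dagger/k$. Choose an orthonormal eigenbasis $x_1,\dots,x_k$ of $Q^\dagger\Pi Q$, and write
\[
Qx_i=\cos\theta_i\,p_i+\sin\theta_i\,p_i',\qquad\theta_i\in[0,\pi/2].
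\]
Here $p_i\in\ran\Pi$ and $p_i'\in\ker\Pi$, and those with nonzero coefficients are orthonormal. Define $\theta\in(0,\pi/2)$ by $\sin\theta=\eps+3\eta$. We claim that $\theta_i<\theta$ for at least $k'$ indices.

Otherwise, more than $(1-\eta)k$ indices have $\theta_i\ge\theta$. For each of them put
\[
\vartheta_i=\max\{\theta_i,\ \pi/4+\theta/2\},\qquad e_i=\cos\vartheta_i\,p_i+\sin\vartheta_i\,p_i' .
\]
The $e_i$ are orthonormal, the $\Pi e_i$ are orthogonal, and
\[
|\langle e_i,Qx_i\rangle|^2\ge\frac{1+\sin\theta}2,\qquad|\Pi e_i|^2\le\frac{1-\sin\theta}2 .
\]
Let $P$ project onto their span. It has rank at most $k$, and $\hat J$ commutes with $\Pi$. Therefore
\[
\tr P\hat J\le\frac{1-\sin\theta}2+\eta,\qquad\tr PMM^\dagger\ge\frac{1+\sin\theta}2-\frac{3\eta}2 .
\]
The difference is at least $\eps+\eta/2$, a contradiction. The claim gives an isometry $X_0:\C^{k'}\to\C^k$ with $\|(I-\Pi)QX_0\|\le\eps+3\eta$.

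\emph{Step 2: a short list of linear constraints.}
Fix an operator-norm $\eta$-net of the isometries $\C^{k'}\to\C^k$, of size at most $(3/\eta)^{2k^2}$. Some $X$ in this net satisfies
\[
\|(I-\Pi)MX\|_2\le(\eps+5\eta)\sqrt{k'/k}.
\]
The matrix $\Pi MX$ lies in a Frobenius ball of radius $2\sqrt{k'/k}$, in a space of complex dimension at most $k^2/\eta$ that depends only on $y$. Fix an $\eta\sqrt{k'/k}$-net of this ball, of size at most $(5/\eta)^{2k^2/\eta}$. Some $B$ in it satisfies
\[
\|MX-B\|_2\le(\eps+6\eta)\sqrt{k'/k}.
\]
Undoing the reshaping turns this into $\|(I_b\otimes X^{\mathsf T})V-B'\|_2\le(\eps+6\eta)\sqrt{ak'/k}$, where $B'\in\C^{bk'\times a}$ is determined by $B$.

We have $bk'\ge\eta n\gg a$. Choose a $(bk'-a)\times bk'$ matrix $L'$ with orthonormal rows and $L'B'=0$. Then $L=L'(I_b\otimes X^{\mathsf T})$ has orthonormal rows and
\begin{equation}\label{eq:LV}
\|LV\|_2\le(\eps+6\eta)\sqrt{ak'/k}.
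\end{equation}
We have thus found a list of $e^{O_\eta(k^2)}$ matrices $L$, depending only on $y$, such that every flat $V$ on which the estimate succeeds satisfies~\eqref{eq:LV} for one of them. Each of these conditions depends only on $\ran V$.

\emph{Step 3: each constraint is unlikely.}
Let $G$ be the Gaussian lift of the posterior, and put $R^2=(1+\eta)(N+D)$. Suppose that $\|G\|_2\le R$ and that $\ran G$ is the range of an isometry $V$ obeying~\eqref{eq:LV}. Then $\|LG\|_1\le\|LV\|_2\|V^\dagger G\|_2$. So $G$ lies in the closed circled convex set
\[
K=\bigl\{G:\ \|LG\|_1\le(\eps+6\eta)R\sqrt{ak'/k}\bigr\}.
\]
By~\eqref{eq:chi}, for small $\eta$, every $G\in\sqrt{1+\eta}\,K$ satisfies $\|LG\|_1\le(1-\chi/2)a\sqrt{bk'}$.

If $\Gamma$ is Ginibre, then $L\Gamma$ is a $(bk'-a)\times a$ Ginibre matrix. Lemma~\ref{lem:gin}(a) gives $\|L\Gamma\|_1=(1+o(1))a\sqrt{bk'}$ in probability. The map $G\mapsto\|LG\|_1$ is $\sqrt a$-Lipschitz. Hence $\dist(\Gamma,\sqrt{1+\eta}\,K)\ge(\chi/3)\sqrt{abk'}$ with probability at least $1/2$. Since $abk'\ge\eta D$, Lemma~\ref{lem:key} gives
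\[
\Pr[G\in K]\le(1+\eta)^{-\chi^2\eta D/18}.
\]
By Lemma~\ref{lem:lift} and a union bound, the posterior probability that $V$ is flat and the estimate succeeds is at most
\[
\frac1{\eta^2D}+e^{O_\eta(k^2)}(1+\eta)^{-\chi^2\eta D/18}.
\]
By~\eqref{eq:regime}, this tends to zero uniformly in $y$.
\end{proof}

\subsection{Combining the bounds}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If $\eps\to0$, apply Proposition~\ref{prop:small}, using $N_0\le a\kappa^2/\eps^2$. Otherwise the limit of $\eps$ lies in $(0,1-\xi]$. Then $a/n\to0$, and Proposition~\ref{prop:fixed} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that no $\eta_0$ works for some $\xi$ and $\delta$. Then there is a sequence of counterexamples with $k^2/(am)\to0$ and $\min\{\eps,a/n\}\to0$, along which $\eps$ and $a/n$ converge.

A query to $\Lambda_V$ is a query to $V$ followed by a partial trace. By Theorem~\ref{thm:lower}, any protocol with at most $(1-\xi)N_0$ queries eventually has average success probability below $1-\delta$. So the lower bound holds far along the sequence.

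If $\eps\to0$, then $N_0\sim a\kappa^2/\eps^2$, and Theorem~\ref{thm:sq} with $\xi/2$ in place of $\xi$ gives the upper bound. Otherwise $a/n\to0$, and Theorem~\ref{thm:coh} gives $N^\star\le(1+o(1))D/\eps^2-D$. This equals $(1+o(1))N_0$ because $\eps\le1-\xi$. So the upper bound also holds far along the sequence, a contradiction.
\end{proof}

\end{document}
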